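# Federated Learning with Parallel Servers: A Short Convergence Proof for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the P-FedAvg algorithm of Liu *et al.*, several parameter servers (PSes) each run federated averaging and then mix their models with one another. For smooth, strongly convex losses whose stochastic gradients have bounded second moments along the run, the expected error of a weighted average of the iterates is known to be $O(1/T)$ under a prescribed diminishing learning rate. The published argument uses five lemmas and treats full and partial client participation separately. In this paper, we give one self-contained proof for both modes with two short lemmas. A single identity accounts for both mini-batch noise and client sampling. Disagreement among the models is bounded only in its sum of squares over time, which follows from the triangle inequality. The resulting estimate implies both published bounds with their stated constants, and it needs neither their variance bound nor their non-iid degree.**

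***Index Terms*—Parallel federated learning, convergence rate, partial participation, mixing matrix.**

## I. Introduction

Federated learning (FL) trains a common model on data that remain with the clients. In FedAvg [2], one parameter server (PS) collects and averages the models of the clients. Liu *et al.* [1] distribute this task over $M$ PSes. In their P-FedAvg algorithm, each PS averages the models of its own clients after $E$ local iterations, and then mixes the result with its neighbors. Their main results, Theorems 1 and 2 of [1], give the convergence rate under full and partial participation.

An analysis of P-FedAvg has to answer three questions: *1) How much progress does the average model make when the gradients are noisy and come from different losses? 2) What is lost by sampling clients? 3) How far apart do the models drift, given that the learning rate is not adapted to the network?* In [1], the first question takes one lemma and two additional assumptions. The second takes two lemmas and a separate argument. The third takes two more lemmas, which bound the drift at every iteration.

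In this paper, we answer all three with less work. We never split a gradient into its mean and its noise. We use only that the averaged gradient is unbiased *given the start of the round*, which holds with or without client sampling. We also bound only the total squared drift, since this is all that the rate requires.

Suppose that the losses are $L$-smooth and $\mu$-strongly convex, that the stochastic gradients have second moment at most $G^2$ along the run, and that mixing has consensus rate $p$. With unbiased client selection and the learning rate and averaging weights of [1], we prove

$$
\mathbb E f(\mathbf x_{avg}(T))-f^*\le \frac{3\mu a^3}{8T^3}\|\mathbf x_0-\mathbf x^*\|^2+\frac{228\,E^2G^2}{\mu p^2T},\qquad a=\max\{16L/\mu,\,2E\}.
$$

The right side is no larger than that of either theorem in [1]. Throughout, we read those theorems in expectation and restore a square that is missing from the second one (see Sec. V-B).

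Sec. II reviews earlier work, and Sec. III describes the algorithm. The theorem and its complete proof are in Sec. IV. Sec. V compares it with earlier arguments, and Sec. VI concludes.

## II. Related Work

We discuss the analyses closest to ours and identify the ideas that we borrow.

### A. Federated Learning

Stich [3] analyzed local SGD for a common loss and full participation. He followed the average of the local models, in the spirit of Mania *et al.* [4]. Li *et al.* [5] extended this approach to non-iid data and client sampling. They introduced the non-iid degree $\Gamma$ and the device of letting unselected clients compute virtually, and the analysis in [1] follows theirs closely. Karimireddy *et al.* [6] treated client sampling one round at a time, using a "perturbed strong convexity" inequality. Wang *et al.* [7] recently studied partial participation with one PS under a weaker noise condition.

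We use the average model of [3] and the virtual clients of [5]. Our inequality (9) is that of [6] with different constants. Bounding the whole stochastic gradient by its second moment is classical, see Lacoste-Julien *et al.* [8]. The telescoping with quadratic weights is due to Stich *et al.* [9].

### B. Decentralized Parallel Learning

Koloskova *et al.* [10] analyzed decentralized SGD with the same form of learning rate as [1], but they require the shift $a$ to grow as the spectral gap closes. The unified theory in [11] allows local updates and weaker noise assumptions, with a constant learning rate and mixing that preserves the average of all nodes. It also points out that a gradient bound can absorb data heterogeneity, a fact that we exploit. Summing consensus errors over time is familiar from [11] and from Lian *et al.* [12]. For multiple PSes, Bhattacharyya and Kalaimani [13] proved convergence to a neighborhood of the optimum with exact gradients and a constant learning rate.

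These results do not directly give the theorems of [1], which combine client sampling, inexact mixing and a learning rate independent of $p$. Our contribution is a short route to those theorems. It invokes no lemma from the papers above.

## III. The Parallel FL Algorithm

### A. System Model

There are $M$ PSes. PS $i$ serves a set $\mathcal N_i$ of $N_i$ clients, and these sets are disjoint. Client $j\in\mathcal N_i$ has a loss $f_j:\mathbb R^d\to\mathbb R$ and weight $q_j=1/(MN_i)$. The objective is $f=\sum_j q_jf_j$, with minimizer $\mathbf x^*$ and minimum $f^*$.

### B. P-FedAvg Algorithm

Round $r=0,1,\dots$ consists of the iterations $t=rE,\dots,rE+E-1$. PS $i$ enters it with a model $\mathbf y_i(r)$, where $\mathbf y_i(0)=\mathbf x_0$ for all $i$. The round has three steps.

1. PS $i$ selects a list $\mathcal K_i(r)$ of $K_i$ of its clients and sends them $\mathbf y_i(r)$.
2. At iteration $t$, a selected client $j$ with current model $\mathbf x_j(t)$ draws a fresh mini-batch. It computes an unbiased estimate $\mathbf g_j(t)$ of $\nabla f_j(\mathbf x_j(t))$ and subtracts $\eta_t\mathbf g_j(t)$ from its model.
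3. PS $i$ averages the $K_i$ resulting models to obtain $\mathbf v_i(r)$. The PSes then mix with a matrix $\mathbf W$:
$$[\mathbf y_1(r+1),\dots,\mathbf y_M(r+1)]=[\mathbf v_1(r),\dots,\mathbf v_M(r)]\,\mathbf W .$$

The selection is *unbiased*. By this we mean that it is independent of earlier rounds and of the mini-batches, and that each $j\in\mathcal N_i$ occurs in $\mathcal K_i(r)$ an expected $K_i/N_i$ times. Full participation is unbiased, and so is uniform sampling with or without replacement. Sums over $\mathcal K_i(r)$ count multiplicities.

For the analysis, unselected clients also perform Step 2 from $\mathbf y_i(r)$, and their results are discarded. Thus $\mathbf x_j(t)$ and $\mathbf g_j(t)$ are defined for all $j$, and they are independent of the selection in the current round.

## IV. Convergence Analysis

### A. Notation and Definition

For $t$ in round $r$, the average model and the averaged gradients are

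$$
\bar{\mathbf x}(t)=\sum_{i=1}^M\sum_{j\in\mathcal K_i(r)}\frac{\mathbf x_j(t)}{MK_i},\qquad
\hat{\mathbf g}_i(t)=\sum_{j\in\mathcal K_i(r)}\frac{\mathbf g_j(t)}{K_i},\qquad
\bar{\mathbf g}(t)=\sum_{i=1}^M\frac{\hat{\mathbf g}_i(t)}{M}. \tag{1}
$$

As in [1], the output is

$$
\mathbf x_{avg}(T)=\frac1{S_T}\sum_{t=0}^Ts_t\bar{\mathbf x}(t),\qquad s_t=(a+t)^2,\qquad S_T=\sum_{t=0}^Ts_t. \tag{2}
$$

Let $I$ be a uniformly random PS and $J$ a uniformly random client of $I$, drawn independently of the run. Then $\Pr(J=j)=q_j$. For a random vector $\mathbf z$, write $|\mathbf z|=(\mathbb E\|\mathbf z\|^2)^{1/2}$. This norm satisfies the triangle and Cauchy–Schwarz inequalities. We track

$$
e_t=\mathbb Ef(\bar{\mathbf x}(t))-f^*,\qquad R_t=|\bar{\mathbf x}(t)-\mathbf x^*|^2,\qquad \delta_t=|\mathbf x_J(t)-\bar{\mathbf x}(t)| .
$$

### B. Assumptions

We need only Assumptions 1, 2, 3 and 5 of [1].

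*Assumption 1 (Smoothness):* Each $f_j$ has an $L$-Lipschitz gradient.

*Assumption 2 (Strong convexity):* Each $f_j$ is $\mu$-strongly convex, with $\mu>0$. In particular, $\mu\le L$.

*Assumption 3 (Second moment):* $\mathbb E\|\mathbf g_j(t)\|^2\le G^2$ for all $j$ and $t$.

*Assumption 4 (Consensus rate):* $\mathbf W$ is symmetric and doubly stochastic. For some $p\in(0,1]$, every $\mathbf X\in\mathbb R^{d\times M}$ satisfies $\|\mathbf X\mathbf W-\bar{\mathbf X}\|_F^2\le(1-p)\|\mathbf X-\bar{\mathbf X}\|_F^2$, where $\bar{\mathbf X}=\frac1M\mathbf X\mathbf 1\mathbf 1^T$.

Assumption 3 concerns only the iterates of the algorithm. It is stated in [1] for single samples, which implies our mini-batch form by Jensen's inequality. Including unselected clients is no restriction, because the law of $\mathbf g_j(t)$ does not depend on whether $j$ is selected.

### C. Convergence Rates

**Theorem 1:** *Let Assumptions 1–4 hold, let the selection be unbiased, and let $\eta_t=\frac4{\mu(a+t)}$ with $a\ge\max\{16L/\mu,2E\}$. Then, for every $T\ge1$,*

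$$
\mathbb Ef(\mathbf x_{avg}(T))-f^*\le\frac{3\mu a^3}{8T^3}\|\mathbf x_0-\mathbf x^*\|^2+\frac{228\,E^2G^2}{\mu p^2T}. \tag{3}
$$

To state the results of [1], let $B_j$ be the batch size of client $j$ and let $\sigma_j^2$ bound its gradient variance. Let $\Gamma=f^*-\sum_jq_j\min f_j$, which is nonnegative.

**Corollary 1 (Theorems 1 and 2 of [1]):** *Under the hypotheses of Theorem 1 with $a=\max\{16L/\mu,2E\}$,*

$$
\begin{aligned}
\mathbb Ef(\mathbf x_{avg}(T))-f^*\le{}&\frac{\mu a^3}{T^3}\|\mathbf x_0-\mathbf x^*\|^2\\
&+\frac{8(2a+T)}{\mu T^2}\Big(8E^2G^2+6L\Gamma+\frac{64E^2G^2}{p}\Big(\frac2p+1\Big)+\sum_jq_j^2\frac{\sigma_j^2}{B_j}+C\Big),
\end{aligned}\tag{4}
$$

*where $C=0$ under full participation and $C=\sum_{i}\frac{4E^2G^2}{M^2K_i}$ under partial participation.*

*Proof:* Every term in the large parentheses is nonnegative, and the third is at least $128E^2G^2/p^2$. Hence the second line of (4) is at least $1024E^2G^2/(\mu p^2T)$, and (3) applies. □

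Comparing (3) with (4), we make two observations.

- The terms containing $\Gamma$, $\sigma_j$ and $K_i$ can all be deleted from (4).
- Both bounds have $E^2G^2/p^2$ in their leading term, so neither exhibits a linear speedup in the number of clients. For such results in other settings, see [3], [11].

### D. Proof of Theorem 1

We begin with three direct consequences of the definitions. Put $\mathbf h(t)=\nabla f_J(\mathbf x_J(t))$. First, mixing preserves the mean of the PS models, since $\mathbf W\mathbf 1=\mathbf 1$. Therefore

$$
\bar{\mathbf x}(t+1)=\bar{\mathbf x}(t)-\eta_t\bar{\mathbf g}(t)\quad\text{for all }t. \tag{5}
$$

Second, the selection and $(I,J)$ are independent of the $\mathbf g_j(t)$. Jensen's inequality and Assumption 3 then give

$$
|\mathbf g_J(t)|,\ |\mathbf h(t)|,\ |\hat{\mathbf g}_I(t)|,\ |\bar{\mathbf g}(t)|\le G. \tag{6}
$$

Third, let $t$ lie in round $r$. Averaging $\bar{\mathbf g}(t)$ over the selection of round $r$, and then over the mini-batches of iteration $t$, gives $\sum_jq_j\nabla f_j(\mathbf x_j(t))$. This is also the average of $\mathbf h(t)$ over $J$. The vector $\bar{\mathbf x}(rE)=\frac1M\sum_i\mathbf y_i(r)$ is determined before the round starts, so

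$$
\mathbb E\langle\mathbf h(t)-\bar{\mathbf g}(t),\ \bar{\mathbf x}(rE)-\mathbf x^*\rangle=0. \tag{7}
$$

**Lemma 1 (One iteration):** *Under the hypotheses of Theorem 1, for all $t\ge0$,*

$$
e_t\le\frac\mu8\big[(a+t-3)R_t-(a+t)R_{t+1}\big]+\frac{12EG^2}{\mu(a+t)}+2L\delta_t^2. \tag{8}
$$

*Proof:* For any $\mathbf x$ and $\mathbf z$, bound $f_j(\mathbf z)-f_j(\mathbf x)$ by smoothness and $f_j(\mathbf x)-f_j(\mathbf x^*)$ by strong convexity. Adding the two bounds gives

$$
\begin{aligned}
f_j(\mathbf z)-f_j(\mathbf x^*)&\le\langle\nabla f_j(\mathbf x),\mathbf z-\mathbf x^*\rangle-\tfrac\mu2\|\mathbf x-\mathbf x^*\|^2+\tfrac L2\|\mathbf x-\mathbf z\|^2\\
&\le\langle\nabla f_j(\mathbf x),\mathbf z-\mathbf x^*\rangle-\tfrac{3\mu}8\|\mathbf z-\mathbf x^*\|^2+2L\|\mathbf x-\mathbf z\|^2.
\end{aligned}\tag{9}
$$

The second line uses $\|\mathbf z-\mathbf x^*\|^2\le\frac43\|\mathbf x-\mathbf x^*\|^2+4\|\mathbf x-\mathbf z\|^2$ and $\mu\le L$. Taking expectations with $j=J$, $\mathbf x=\mathbf x_J(t)$ and $\mathbf z=\bar{\mathbf x}(t)$, we get

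$$
e_t\le\mathbb E\langle\mathbf h(t),\bar{\mathbf x}(t)-\mathbf x^*\rangle-\tfrac{3\mu}8R_t+2L\delta_t^2 .
$$

Let $t$ lie in round $r$. By (7), the inner product term equals

$$
\mathbb E\langle\bar{\mathbf g}(t),\bar{\mathbf x}(t)-\mathbf x^*\rangle+\mathbb E\langle\mathbf h(t)-\bar{\mathbf g}(t),\bar{\mathbf x}(t)-\bar{\mathbf x}(rE)\rangle .
$$

Expanding $R_{t+1}$ by (5) and using (6), the first summand is at most $\frac{R_t-R_{t+1}}{2\eta_t}+\frac12\eta_tG^2$. By Cauchy–Schwarz, (5) and (6), the second is at most $2G\cdot(E-1)\eta_{rE}G$. Since $a\ge2E$, we have $\eta_{rE}\le\frac32\eta_t$, so the two $G^2$ terms total at most $3E\eta_tG^2$. Substituting $\eta_t=\frac4{\mu(a+t)}$ gives (8). □

**Lemma 2 (Total disagreement):** *Under the hypotheses of Theorem 1,*

$$
L\sum_{t\ge0}\delta_t^2\le\frac{32E^2G^2}{\mu p^2}. \tag{10}
$$

*Proof:* Put $u_r=EG\eta_{rE}$ and $d_r=\delta_{rE}+2u_r$, and note that $\delta_{rE}=|\mathbf y_I(r)-\bar{\mathbf x}(rE)|$. Let $t$ lie in round $r$. By (5) and (6), in the norm $|\cdot|$,

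- $\mathbf x_J(t)$ and $\mathbf v_I(r)$ are within $u_r$ of $\mathbf y_I(r)$;
- $\bar{\mathbf x}(t)$ and $\bar{\mathbf x}(rE+E)=\frac1M\sum_i\mathbf v_i(r)$ are within $u_r$ of $\bar{\mathbf x}(rE)$.

The triangle inequality and Assumption 4 therefore give

$$
\delta_t\le d_r,\qquad \delta_{rE+E}\le\sqrt{1-p}\;|\mathbf v_I(r)-\bar{\mathbf x}(rE+E)|\le(1-\tfrac p2)\,d_r .
$$

As $\delta_0=0$, it follows that

$$
d_r\le(1-\tfrac p2)\,d_{r-1}+2u_r,\qquad d_{-1}=0. \tag{11}
$$

Let $D$ and $U$ be the Euclidean norms of $(d_0,\dots,d_n)$ and $(u_0,\dots,u_n)$. By (11) and the triangle inequality, $D\le(1-\frac p2)D+2U$, that is, $D\le4U/p$. Each round has $E$ iterations, so letting $n\to\infty$ yields

$$
\sum_{t\ge0}\delta_t^2\le\frac{16E^2G^2}{p^2}\sum_{r\ge0}E\eta_{rE}^2 .
$$

Finally, $a\ge2E$ and $a\ge16L/\mu$ give

$$
\sum_{r\ge0}E\eta_{rE}^2\le\frac{16}{\mu^2}\int_{a-E}^\infty\frac{ds}{s^2}\le\frac{32}{\mu^2a}\le\frac2{\mu L}.\qquad\square
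$$

*Proof of Theorem 1:* Multiply (8) by $s_t=(a+t)^2$ and sum over $0\le t\le T$. Since $(a+t)^2(a+t-3)\le(a+t-1)^3$, the terms in $R_t$ telescope. For the other terms, use $\sum_{t\le T}(a+t)\le(a+T)^2$, $s_t\le(a+T)^2$ and (10). This gives

$$
\sum_{t=0}^Ts_te_t\le\frac\mu8(a-1)^3R_0+(a+T)^2\,\frac{(12+64)E^2G^2}{\mu p^2}. \tag{12}
$$

Because $a+t\ge(a+T)t/T$ for $t\le T$, we have $S_T\ge T(a+T)^2/3\ge T^3/3$. Dividing (12) by $S_T$ and using the convexity of $f$ proves (3). □

## V. Comparison with Earlier Proofs

### A. Steps That Are Removed

Table I compares our argument with the outline printed in [1]. We have not consulted the supplementary file of [1], and we know of no shorter proof of its theorems. The closest templates are [3] and [5]. The proof in [3] uses four lemmas, with neither sampling nor inexact mixing. The proof in [5] adds sampling through a separate argument, for a single PS.

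**TABLE I. Ingredients of the two proofs**

| Task | Proof in [1] | This paper |
|---|---|---|
| Assumptions | Six | Four of the six |
| One iteration | Lemma 1, with $\Gamma$ and $\sigma_j$ | Lemma 1, with $G$ only |
| Disagreement | Lemmas 2 and 3, at every iteration | Lemma 2, one unweighted sum |
| Client sampling | Lemmas 4 and 5 and a second argument | Identity (7), shared with mini-batch noise |

Summing in Lemma 2 avoids a real obstacle. One would like to deduce $d_r=O(u_r/p)$ from (11), but this fails uniformly in $p$ when $a$ is fixed. Indeed, take $E=1$ and equality in (11), and let $p\to0$. At $r=\lceil1/p\rceil$, the value $d_r$ grows like $\log(1/p)$, while $u_r/p$ stays bounded. A pointwise estimate thus needs an extra argument, or a shift $a$ that depends on the network as in [10]. The sum of squares needs neither.

### B. Reading the Original Statements

*1) Expectation and the missing square:* The left sides of Theorems 1 and 2 in [1] are random, and we read them in expectation. Theorem 2 there prints $\|\bar{\mathbf x}(0)-\mathbf x^*\|$ without the square that appears in Theorem 1. This must be a misprint. Take one client with $f(x)=x^2/2$ and exact gradients, and set $\mu=E=p=K_1=1$, $G=x_0>0$ and $T=a=16L$ for an integer $L\ge1$. For $t\le T$,

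$$
\bar x(t)=x_0\prod_{m=1}^4\frac{a-m}{a+t-m}\ge\frac{x_0}{81}.
$$

The error is then at least $x_0^2/(2\cdot81^2)$, whereas the unsquared bound equals $x_0+O(x_0^2/a)$. It fails when $L$ and $x_0$ are large.

*2) The average model:* Our $\bar{\mathbf x}(t)$ averages the selected clients, as in Eq. (4) of [1]. One may instead use $\sum_jq_j\mathbf x_j(t)$, which includes the virtual clients. This is the mean of $\bar{\mathbf x}(t)$ over the current selection, so its expected loss is no larger. Hence (12), (3) and (4) hold for it as well.

*3) The index of the learning rate:* We use $\eta_t$ for the step from $t$ to $t+1$, as in Lemma 1 of [1], while Eq. (8) of [1] uses $\eta_{t+1}$. For that convention, apply (12) with $a+1$ in place of $a$, and use $e_t\ge0$ to return to the weights $s_t$. Since $a+T\ge17$, the constant $228$ in (3) becomes at most $228(18/17)^2<256$. Corollary 1 is unchanged.

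## VI. Conclusion

We proved both convergence theorems for P-FedAvg by one argument, for smooth, strongly convex losses with bounded gradient second moments along the run. The proof consists of a one-step inequality, a bound on the total squared disagreement, and a telescoping sum. It keeps the original learning rate and averaging weights, improves the constants, and applies to every unbiased client selection. It relies on the second-moment bound throughout, and we do not address whether an equally short proof exists without that assumption.
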